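# Batch-normalized networks remember their learning rate: a counterexample to the Fast Equilibrium Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Equilibrium Conjecture of Li, Lyu and Arora states that a normalized network, trained by SGD with learning rate $\eta$ and weight decay $\lambda$, reaches in $O(1/\eta\lambda)$ steps an output distribution that depends only on the product $\eta\lambda$. We disprove it for batch-normalized ReLU networks with one hidden layer of any sufficiently large width, trained from Gaussian initialization on $K\ge3$ well-separated classes. Two runs with the same $\eta\lambda$, one with small and one with large $\eta$, both classify the data perfectly. Yet the laws of their outputs stay at total variation distance close to $1$ for $e^{c/\sqrt{\eta\lambda}}$ steps, where $c$ does not depend on the width. The separation holds for discrete SGD and for its diffusion approximation. With class-balanced reshuffling of a large enough training set, it lasts forever.

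## 1 Introduction

Normalization layers [5] make the loss insensitive to the scale of the weights, which changes the roles of the learning rate $\eta$ and the weight decay $\lambda$. Three consequences are well understood:

1. The direction of a weight vector $w$ moves with an effective learning rate $\eta/\|w\|^2$ [1, 4].
2. Weight decay acts like an exponentially growing learning rate [6].
3. If the gradient noise has roughly constant size, $\|w\|$ forgets its initial value in about $1/(\eta\lambda)$ steps. The effective learning rate then depends only on the *intrinsic learning rate* $\lambda_e=\eta\lambda$ [7, 15].

Li, Lyu and Arora [7] conjectured that the function computed by the network forgets its past just as quickly. Their Fast Equilibrium Conjecture would imply that the initial scale and the early learning rates have no lasting effect. They exclude pathological starting points, such as networks whose neurons are all dead. They expect the conjecture to hold for random initializations and for distributions produced by training, and they leave its exact scope open.

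Are large width and random initialization enough for it to hold? We show that they are not, even on a linearly separable task.

### 1.1 Contributions

We study a batch-normalized ReLU network on $K$ clusters placed at the vertices of a regular simplex. The normalization uses actual minibatch statistics, and the only gradient noise comes from the choice of minibatches.

We first show that small steps sort the neurons into two kinds. *Free* neurons align with their class. *Trapped* neurons, a fraction $1/K$ of the total, remain active on the wrong classes only. One large step frees a constant fraction of the trapped neurons and traps almost none of the others.

We then show that SGD preserves this sorting for $e^{c/\sqrt{\lambda_e}}$ steps, uniformly in the width. For $K=3$, the correct logit settles at $2/3$ of its largest possible value when $\eta$ is small, and at $5/6$ or more when $\eta$ is large, for the same $\lambda_e$. This refutes the conjecture.

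Finally, under class-balanced reshuffling the sorting is permanent. In that case the two runs do not reach a common equilibrium on any time scale.

### 1.2 Related Works

Three papers prove versions of the conjecture for abstract scale-invariant losses. Wang and Wang [16] assume non-degenerate critical points and standard Gaussian noise. They obtain fast convergence to a local equilibrium, followed by exponentially slow tunneling. Li, Wang and Yu [8] assume non-degenerate noise and a connected, compact, analytic manifold of minimizers, and obtain one equilibrium for all initializations near that manifold. Li, Wang and Wang [9] allow several basins and show that trajectories remain in their initial basin for an exponentially long time.

Slow motion between basins is therefore known, and our results agree with these local theorems. What they leave undecided is whether history matters for an actual wide network, whose relevant basins could all compute nearly the same function. We give a network in which two Gaussian initializations select different functions with high probability. Loss of ergodicity caused by a rescaling symmetry is studied in [19]. Instabilities caused by shrinking norms, which our proofs must rule out, are described in [10].

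Several of our tools have precedents. Sign conditions on inner products give invariant cones for unnormalized ReLU neurons in [11, 12]. Sets closed under every possible SGD step are constructed by Wang and Jacot [17] for deep linear networks and by Shirokoff and Zaleski [13] for separable objectives. Our exit-time bound is a drift argument in the style of Hajek [3], and our genericity argument is a dimension count in the style of Sontag [14].

## 2 Setup

### 2.1 Data and Network

Fix $K\ge3$. Inputs and weights lie in $H=\{x\in\mathbb R^K:\sum_lx_l=0\}$, whose unit sphere we denote by $\mathbb S$. The class centers are $\mu_l=e_l-\frac1K\mathbf 1$. They have norm $\zeta=\sqrt{1-1/K}$, and $\langle z,\mu_l\rangle=z_l$ for $z\in H$. Let $X_l\subset H$ be the ball of radius $\rho$ around $\mu_l$. The training set $(x_i,y_i)_{i\le N}$ consists of $N/K$ independent uniform points from each $X_l$, labeled $l$.

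For a batch $B$ of size $b$ with mean $\bar x_B$ and covariance $S_B$, batch normalization computes
$$h_B(w,x)=\frac{\langle w,x-\bar x_B\rangle}{\sqrt{w^\top S_Bw}}.$$
The network has $K$ groups of $m$ neurons, and its logits are
$$F_{B,k}(W;x)=\frac{\alpha}{m}\sum_{j=1}^m\phi\big(h_B(w_{kj},x)\big),\qquad k=1,\dots,K.$$
Here $\phi$ is the ReLU, with $\phi'(0)=0$. As in [7], the output layer is fixed, so the loss is scale-invariant in all trained parameters. The scale $\alpha>0$ is arbitrary.

At test time the network uses the statistics of the whole training set. We write $f_k(W;x)$ for the test-time logit divided by $\alpha\sqrt{K-1}$. As $\rho\to0$, the largest possible value of $f_k$ on the data tends to $1$.

### 2.2 Stochastic Gradient Descent

The weights start as independent $\mathcal N(0,I_H/m)$ vectors. With $\mathcal L_B$ the average softmax cross-entropy on $B$ and $0<\lambda_e\le\frac12$, the update is
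$$W_{t+1}=(1-\lambda_e)W_t-\eta\nabla\mathcal L_{B_t}(W_t).\tag{1}$$
Unless stated otherwise, the $B_t$ are independent uniform subsets of size $b$. The diffusion approximation used in [7] is
$$dW_t=-\lambda_eW_t\,dt-\eta\big(\nabla\mathcal L(W_t)\,dt+\Sigma(W_t)^{1/2}d\mathbf B_t\big),\tag{2}$$
where $\nabla\mathcal L$ and $\Sigma$ are the mean and covariance of $\nabla\mathcal L_B$, and $\mathbf B$ is a Brownian motion.

**Remark 2.1.** The ReLU makes the coefficients of (2) discontinuous, so we treat every weak solution. The proof of Theorem 3.2 also covers any smooth $\phi$ that vanishes on $(-\infty,0]$, has $0\le\phi'\le1$, and has $\phi'=1$ on $[\rho,\infty)$. For such $\phi$ the noise is generated by finitely many smooth vector fields, and solutions exist for all time by (7) below.

### 2.3 The Fast Equilibrium Conjecture

The conjecture is stated in [7] for (2), together with a discrete version for (1). The learning rate and the initial norms are treated as constants.

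**Conjecture** [7]. *Run the dynamics with the same $\eta$ and $\lambda_e$ from two initial distributions. There is a time $T=O(1/\lambda_e)$ such that, for all $t\ge T$ and all inputs $x$ in the input domain, the two laws of the logits at $x$ have total variation distance close to $0$.*

For fixed $\lambda_e$, replacing $(W_0,\eta)$ by $(\sigma W_0,\sigma^2\eta)$ multiplies the trajectory by $\sigma$ and leaves the outputs unchanged. Comparing two learning rates is therefore the same as comparing two initial scales.

## 3 Main Results

We first describe the geometry seen by one neuron, and then state the two separation theorems.

### 3.1 Free and Trapped Neurons

Consider a neuron $w$ of group $k$, with direction $z=w/\|w\|$. Put $s_k=1$ and $s_i=-1$ for $i\ne k$. Suppose for the moment that the clusters are points and that the batch contains all classes equally. The negative gradient is then a positive multiple of
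$$a^\perp=a-\langle a,z\rangle z,\qquad a=\sum_{i:\,z_i>0}\pi_is_i\mu_i,\tag{3}$$
where $\pi$ is a probability vector on the active classes. The rest of the network enters this direction only through $\pi$, so we look for properties that hold for every $\pi$.

Define
$$\psi(z)=z_k-\min_{l\ne k}z_l .$$
We call $z$ *free* if $\psi(z)>0$ and *trapped* if $\psi(z)<0$. A uniform direction is trapped with probability $1/K$. Let $\Omega=\{z\in\mathbb S:z_l>0\text{ for all }l\neq k\}$, which consists of trapped directions, and let $\omega_K>0$ be its uniform measure. For example, $\omega_3=1/6$.

**Proposition 3.1.** *Let $z\in\mathbb S$, and let $i$ be a class with $z_i\ge0$. Take derivatives with respect to $w$ at $w=z$.*

1. *If $-1/K\le z_k<\zeta$, the derivative of $z_k$ along $s_i\mu_i$ is positive.*
2. *If $z_k,z_l<0$, the derivative of $z_l/z_k$ along $s_i\mu_i$ is $\dfrac{z_l/z_k-1}{K|z_k|}$.*
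3. *Suppose that $z$ has no zero coordinate and is either free or in $\Omega$. Then for every $\pi$, the vector $a^\perp$ is zero or free.*

*Proof.* (1) For $i=k$ the derivative is $\zeta^2-z_k^2>0$. For $i\ne k$ it is $1/K+z_kz_i$, which is positive because $0\le z_i<1$.

(2) Here $i\notin\{k,l\}$, so moving along $-\mu_i$ increases both $w_k$ and $w_l$ at rate $1/K$. The derivative of their ratio is $(z_k-z_l)/(Kz_k^2)$.

(3) Assume $a^\perp\ne0$. There are three cases.

If $z_k>0$, then $a_k\ge\pi_k\zeta^2$ and $\langle a,z\rangle\le\pi_kz_k$, so $a_k^\perp\ge\pi_k(\zeta^2-z_k^2)\ge0$. Every nonzero vector of $H$ has a negative coordinate, so $a^\perp$ is free.

If $z_l<z_k<0$ for some $l$, then $a_l=a_k$ and $\langle a,z\rangle<0$. Hence $a_l^\perp<a_k^\perp$.

If $z\in\Omega$, then
$$0=\langle a^\perp,z\rangle=\sum_{l\ne k}z_l\,(a_l^\perp-a_k^\perp).$$
The coefficients $z_l$ are positive and the differences do not all vanish, so one difference is negative. ∎

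By (2), small steps push the ratios $z_l/z_k$ away from $1$. A trapped neuron therefore stays trapped. A free neuron reaches the region of (1) and then aligns with $\mu_k$. A very large step instead replaces $z$ by the direction of $a^\perp$, which by (3) frees the neurons in $\Omega$.

Trapped neurons are not dead: batch normalization makes every neuron active on part of every batch.

### 3.2 Two Equilibria for One Intrinsic Learning Rate

**Theorem 3.2.** *Let $K\ge3$ and $\varepsilon,\delta\in(0,1)$. There are $\rho_0=\rho_0(K,\varepsilon)>0$ and $m_0=m_0(K,\varepsilon,\delta)$ with the following property. Fix $\rho\in(0,\rho_0]$ and $\alpha>0$. Take $b$ large enough, and then $N$ large enough. With probability at least $1-\delta$ over the training set, there are positive constants $\eta_-,\eta_+,\lambda_0,c,C$ for which the following holds.*

*Let $m\ge m_0$, $\lambda_e\le\lambda_0$ and $\eta\notin(\eta_-,\eta_+)$. With probability at least $1-\delta$, for all times*
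$$C(\eta+\eta^{-1})\le t\le e^{c/\sqrt{\lambda_e}},$$
*all classes $k\ne l$ and all $x\in X_k$, the iterates of (1) satisfy*
$$\begin{aligned}
\big|f_k(W_t;x)-(1-\tfrac1K)\big|&\le\varepsilon&&\text{if }\eta\le\eta_-,\\
f_k(W_t;x)&\ge1-\tfrac1K+\omega_K-\varepsilon&&\text{if }\eta\ge\eta_+,\\
f_l(W_t;x)&\le\tfrac1K+\varepsilon&&\text{in both cases.}
\end{aligned}\tag{4}$$
*The same holds for every weak solution of (2), started from $W_0$ if $\eta\le\eta_-$, and from the first SGD iterate $W_1$ if $\eta\ge\eta_+$.*

*Proof (sketch; see Appendix D).* The signs in Proposition 3.1 persist for nearly balanced batches, and the other batches contribute little to the mean gradient. We show that the gradient noise of each neuron is bounded below, whatever the other neurons do. This noise sustains the neuron's norm and brings its effective learning rate down to $O(\sqrt{\lambda_e})$. An excursion against the drift then has probability $e^{-c'/\sqrt{\lambda_e}}$ for some $c'>0$. Only most of the neurons need to avoid such excursions, so the constants do not depend on $m$. ∎

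**Corollary 3.3.** *The Fast Equilibrium Conjecture is false. In the setting of Theorem 3.2 with $\varepsilon=\omega_K/3$, fix any learning rate $\eta$ and run SGD from the two Gaussian initializations with variances $\eta/(m\eta_\pm)$. For all $m\ge m_0$ and $\lambda_e\le\lambda_0$, the laws of the logits at any $x\in\bigcup_kX_k$ have total variation distance at least $1-2\delta$, from a time independent of $\lambda_e$ until time $e^{c/\sqrt{\lambda_e}}$. The same holds for (2) when the smaller initialization is followed by one SGD step.*

*Proof.* Rescale as in Section 2.3. The event $f_k\ge1-1/K+\omega_K/2$ has probability at most $\delta$ in one run and at least $1-\delta$ in the other. ∎

For small $\varepsilon$, both runs have zero training and test error, so accuracy curves would not reveal the failure. For $K=3$ one can also check that the difference is more than a common shift of the logits. Since $\sum_l\max(z_l,0)\le\zeta$ on $\mathbb S$, we have $\sum_lf_k(W;\mu_l)\le1+O(\rho)$. Thus, up to $O(\varepsilon+\rho)$, the margin $f_k(W_t;\mu_k)-f_l(W_t;\mu_k)$, averaged over $k\ne l$, is at most $2/3$ in one run and at least $3/4$ in the other.

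### 3.3 Permanent Memory under Reshuffling

Independent sampling eventually produces long runs of unrepresentative batches. Sampling by epochs prevents this. A *class-balanced epoch* is an ordered partition of the training set into batches with $b/K$ points from each class.

**Theorem 3.4.** *Let $K,\varepsilon,\delta,\rho,\alpha$ and $m\ge m_0$ be as in Theorem 3.2. Let $b\ge2K$ be a multiple of $K$, and let $N$ be a multiple of $b$ with $N/b>K(K-2)m$. For almost every training set there are positive constants $\eta_-,\eta_+,\lambda_0,C$ with the following property.*

*Let $\lambda_e\le\lambda_0$ and $\eta\notin(\eta_-,\eta_+)$. With probability at least $1-\delta$ over the initialization, (4) holds for every sequence of class-balanced epochs and every $t\ge C(\eta+\eta^{-1})$.*

*Proof (sketch; see Appendix E).* Every batch now pushes in the directions of Proposition 3.1. The remaining danger is that a norm decays until a single step becomes large. For generic data, no configuration of the network makes a neuron's gradient vanish on all batches of an epoch. Each epoch therefore replenishes every norm, and the steps stay small forever. ∎

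#### 3.3.1 Deeper networks

The proof of Theorem 3.2 allows the inputs of the normalized layer to move slightly during training.

**Corollary 3.5.** *In Theorem 3.2 there is also a $\beta>0$ with the following property. Precede the network by a trainable map $\Phi_\theta:H\to H$ satisfying $\|\Phi_\theta(x)-x\|\le\beta$ for all $\theta$ and $x$. Then the conclusion for SGD holds under any update rule for $\theta$ that does not look at future batches.*

An example is a stack of $L$ residual blocks of any width, each of whose branches is normalized to length $\beta/L$. This gives counterexamples of every depth, although only with small residual branches.

## 4 Conclusion

The output of a wide batch-normalized network can depend on its initial scale for an exponentially long time, and under reshuffling forever. The memory is stored in the fraction of neurons on each side of a barrier, and increasing the width does not average it out. A general equilibrium theorem must therefore depend on the basin, as in [9, 16], or restrict the data and the architecture.

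Our examples use tight clusters in dimension $K-1$ and SGD without momentum. The constants are far from practical, and the gap $\omega_K$ is small for large $K$. We do not determine whether the conjecture holds for standard deep networks on natural data.

# Appendix

The proofs are divided as follows:

- Appendix A gives the equations of a single neuron and some basic estimates.
- Appendix B shows that small steps sort the neurons.
- Appendix C analyzes the first step and passes from neurons to outputs.
- Appendix D proves Theorem 3.2 and Corollary 3.5.
- Appendix E proves Theorem 3.4.

## A Preliminaries

### A.1 The Equations of One Neuron

Fix a neuron $w$ of group $k$, with direction $z$. Let $p_k(x_i)$ be the softmax probability of class $k$ computed on the batch $B$, and put $c_i=|\mathbf 1_{y_i=k}-p_k(x_i)|\in(0,1)$. Then $-\nabla_w\mathcal L_B=G/(m\|w\|)$, where
$$G=\frac\alpha b\sum_{i\in B}c_i\,s_{y_i}\,\phi'(h_B(z,x_i))\,\nabla h_B(z,x_i).\tag{5}$$
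The weights $c_i$ are shared by all neurons of the group. By scale invariance, $G\perp z$.

For SGD, put $\gamma=\eta/((1-\lambda_e)m\|w\|^2)$, $u=\gamma^{-2}$ and $q=(1-\lambda_e)^4$. One step of (1) gives
$$z'=\frac{z+\gamma G}{\|z+\gamma G\|},\qquad u'=q\Big(u+2\|G\|^2+\frac{\|G\|^4}{u}\Big).\tag{6}$$

For the diffusion, put $\gamma=\eta/(m\|w\|^2)$ and $u=\gamma^{-2}$. Let $\bar G$ and $\operatorname{Cov}G$ be the mean and covariance of $G$ over the batch. Itô's formula and $G\perp z$ give
$$dw=-\lambda_ew\,dt+\gamma\|w\|(\bar G\,dt+dY),\qquad \dot u=-4\lambda_eu+2\operatorname{tr}\operatorname{Cov}G,\tag{7}$$
where $Y$ is a continuous local martingale with $d\langle Y\rangle=\operatorname{Cov}G\,dt$. These are per-neuron versions of the norm equations in [1, 7].

### A.2 Estimates on Batches

Throughout, $\rho\le1/(2K)$ and each input is within $2\rho$ of its class center. A batch is *balanced* if each class has a proportion within $\rho$ of $1/K$. Let $\sigma_B^2$ be the least eigenvalue of $S_B$ on $H$.

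**Lemma A.1.** *Every batch with $\sigma_B>0$ satisfies $\|G\|\le2\alpha/\sigma_B$ and $c_i\ge e^{-\alpha\sqrt b}/K$. If $\rho$ is small enough in terms of $K$ and $B$ is balanced, then $c_i\ge c_0:=e^{-\alpha\sqrt K}/K$, and*
$$\big|h_B(z,x)-\sqrt Kz_l\big|+\big\|\nabla h_B(z,x)-\sqrt K(\mu_l-z_lz)\big\|\le C_K\rho\tag{8}$$
*for all $z\in\mathbb S$ and all $x$ with $\|x-\mu_l\|\le2\rho$.*

*Proof.* For a unit vector $e\in H$, direct computation gives
$$\frac1b\sum_{i\in B}\langle\nabla h_B(z,x_i),e\rangle^2=\frac{e^\top S_Be}{z^\top S_Bz}-\frac{(e^\top S_Bz)^2}{(z^\top S_Bz)^2}\le\frac4{\sigma_B^2}.$$
Cauchy–Schwarz gives the bound on $G$. On the batch we have $|h_B|\le\sqrt b$, so the logits lie in $[0,\alpha\sqrt b]$, which bounds $c_i$.

A balanced batch has mean $O_K(\rho)$ and covariance $I_H/K+O_K(\rho)$. Both $h_B$ and its gradient are smooth functions of $z$, $x$, the mean and the covariance. This gives (8). For small $\rho$ it follows that $h_B\le\sqrt K$ on the batch, and hence $c_i\ge c_0$. ∎

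**Fact A.2.** *Every $z\in\mathbb S$ has a coordinate above $1/K$ and a coordinate below $-1/K$.*

Indeed, if $r=\max_lz_l$, then $Kr^2+1=\sum_l(r-z_l)^2\le\big(\sum_l(r-z_l)\big)^2=K^2r^2$. The same applies to $-z$.

**Fact A.3.** *Let $z,e\in\mathbb S$ be orthogonal and let $b\ge K$. Let $\mathbf p,\mathbf q\in\mathbb R^b$ have norm $\sqrt b$ and be orthogonal to each other and to $\mathbf 1$. Inside any ball of $H$ there is a batch with invertible covariance such that*
$$h_B(z,x_i)=\mathbf p_i,\qquad\langle\nabla h_B(z,x_i),e\rangle=\mathbf q_i.$$

To see this, complete $\mathbf p,\mathbf q$ to $K-1$ orthogonal vectors of norm $\sqrt b$ in $\mathbf 1^\perp$. Use them as the coordinates of the points in an orthonormal basis beginning with $z,e$. This batch has mean $0$ and covariance $I_H$, so both identities hold. Translating and shrinking the batch changes neither quantity.

## B Small Steps Sort the Neurons

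Fix $0<\nu\le1/(8K)$. For a neuron of group $k$ and each $l\ne k$, we use the following test functions $V$ and compact regions $D_V\subset\mathbb S$:

| | $V$ | $D_V$ |
|---|---|---|
| (a) | $z_k$ | $-\frac1K\le z_k\le\zeta-\nu$ |
| (b) | $z_l/z_k$ | $z_k\le-\frac1{2K}$ and $z_l/z_k\ge1+\nu$ |
| (c) | $-z_l/z_k$ | $z_k\le-\frac1{2K}$ and $\frac12\le z_l/z_k\le1-\nu$ |

Modify the ratios on $\{z_k>-1/(4K)\}$ so that they are smooth on $\mathbb S$. Extend every $V$ to $H\setminus\{0\}$ by scale invariance, and let $\Lambda$ bound the first and second derivatives on $\{\|w\|\ge1\}$.

**Lemma B.1.** *If $\rho$ is small enough in terms of $K$ and $\nu$, there is $\kappa=\kappa(K,\nu,\alpha)>0$ such that*
$$\langle\nabla V(z),G\rangle\ge4\kappa$$
*for every test function $V$, every $z\in D_V$, every balanced batch and every position of the other neurons.*

*Proof.* By Proposition 3.1, $s_i\langle\nabla V(z),\mu_i\rangle>0$ whenever $z\in D_V$ and $z_i\ge0$. By compactness there is $\chi>0$ such that, at each $z\in D_V$, each class $i$ satisfies
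$$z_i\le-\chi\qquad\text{or}\qquad s_i\langle\nabla V(z),\mu_i\rangle\ge\chi.$$
Take $\rho$ small, and use (8) and $\nabla V(z)\perp z$. Points in classes of the first kind are inactive. Points in classes of the second kind satisfy $s_i\langle\nabla V,\nabla h_B\rangle\ge\chi$. So no term of (5) contributes negatively.

By Fact A.2, $\phi'=1$ on the entire class with the largest coordinate. That class is at least a fraction $1/(2K)$ of the batch. We may therefore take $4\kappa=\alpha c_0\chi/(2K)$. ∎

Let $M\ge1$ be a bound on $\|G\|$ over all batches that can occur. Define the clock $\Gamma_t=\sum_{r<t}\gamma(r)$, or $\Gamma_t=\int_0^t\gamma(r)\,dr$ for the diffusion. We call a neuron *steady up to time $T$* if the following two conditions hold until then:

- **(S1)** $\gamma\le1/M$, and in discrete time no test function changes by more than $\nu$ in one step.
- **(S2)** If $z(r)\in D_V$ for all $s\le r<t$, then $V(z(t))-V(z(s))\ge\kappa(\Gamma_t-\Gamma_s)-\nu$.

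**Lemma B.2.** *There is $C_1=C_1(K,\kappa,M)$ such that every neuron that is steady up to time $T$ satisfies:*

1. *If $\psi(z(0))\le-3\nu$, then $z_k(t)<-1/K$ for all $t\le T$.*
2. *If $\psi(z(0))\ge3\nu$, then $z_k(t)\ge\zeta-3\nu$ whenever $C_1(1+\gamma(0)^{-1})\le t\le T$.*

*Proof.* We use the following barrier property. Suppose that, during some time interval, the neuron lies in $D_V$ whenever $V\in[\ell,\ell+2\nu]$. Then $V$ cannot pass from a value at least $\ell+2\nu$ to a value below $\ell$ during that interval. Indeed, by (S1) or continuity, such a passage contains a stretch in $D_V$ at whose end $V$ has dropped by more than $\nu$. This contradicts (S2).

(1) Initially $z_k<-1/K$ by Fact A.2, and $z_l/z_k\le1-3\nu$ for all $l\ne k$. Suppose that $t\le T$ is the first time with $z_k(t)\ge-1/K$. By (S1) or continuity, $z_k(t)\le-1/(2K)$. The barrier property for (c) gives $z_l(t)/z_k(t)\le1-\nu$ for all $l\ne k$. Thus $z_k(t)$ is still the smallest coordinate, which contradicts Fact A.2.

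(2) Suppose first that $z_k(0)<-1/(2K)$. Choose $l$ with $z_l(0)/z_k(0)\ge1+3\nu$. Until $z_k$ reaches $-1/(2K)$, the barrier property keeps the neuron in region (b). The ratio is at most $2K$ there. By (S2) and $\gamma\le1$, this phase uses at most $2K/\kappa+1$ units of the clock.

Once $z_k\ge-1/(2K)$, the barrier property for (a) keeps $z_k\ge-1/K$. By (S2), $z_k$ reaches $\zeta-\nu$ within another $2/\kappa+1$ units. A last application of the barrier property keeps $z_k\ge\zeta-3\nu$ from then on.

Finally, (6) or (7) together with (S1) gives $u(t)\le u(0)+3M^2t$. Hence $\Gamma_t\ge t/\sqrt{u(0)+3M^2t}$. This exceeds $(2K+2)/\kappa+2$ once $t\ge C_1(1+\sqrt{u(0)})$. ∎

## C The First Step and the Output

### C.1 One Large Step

Call $z\in\mathbb S$ *$\tau$-regular* if $|\psi(z)|\ge\tau$ and $|z_l|\ge\tau$ for every $l$.

**Lemma C.1.** *For every $\tau>0$ there are $\nu_0=\nu_0(K,\tau)>0$ and $g_0=g_0(K,\tau,\alpha)>0$ with the following property, for $\rho$ small enough in terms of $K$ and $\tau$.*

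*Fix the weights, a balanced batch and a group. There are at most $2^K$ lines through the origin such that*
$$\|G\|\ge g_0,\qquad\psi(G/\|G\|)\ge4\nu_0$$
*for every neuron of the group whose direction is $\tau$-regular, is free or in $\Omega$, and is at distance at least $\tau$ from these lines.*

*Proof.* For each nonempty proper set $A$ of classes, put
$$Q_A=\frac1b\sum_{i\in B:\,y_i\in A}c_i,\qquad\pi_l=\frac1{bQ_A}\sum_{i\in B:\,y_i=l}c_i\quad(l\in A),\qquad a_A=\sum_{l\in A}\pi_ls_l\mu_l.$$
We have $Q_A\ge c_0/(2K)$. For $l\in A$ and $l'\notin A$, the corresponding coordinates of $a_A$ differ by $\pi_l$ in absolute value. Some $\pi_l$ is at least $1/K$, so $\|a_A\|\ge1/(2K)$. The lines in the statement are the lines $\mathbb Ra_A$.

Let $z$ be as in the statement and let $A=\{l:z_l>0\}$. For small $\rho$, (8) shows that $\phi'=1$ on the classes in $A$ and $\phi'=0$ on the others. Therefore
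$$\Big\|\frac{G}{\alpha Q_A}-\sqrt K\,a_A^\perp\Big\|\le C_K\rho,\qquad\|a_A^\perp\|=\|a_A\|\operatorname{dist}(z,\mathbb Ra_A)\ge\frac\tau{2K}.$$

The pairs $(z,\pi)$ satisfying our conditions, with $\pi$ any probability vector on the active classes, form a compact set. On this set $\psi(a^\perp/\|a^\perp\|)$ is continuous, and it is positive by Proposition 3.1(3). Let $5\nu_0$ be a positive lower bound. Since $\psi$ is Lipschitz, both conclusions follow for small $\rho$. ∎

### C.2 Choice of Constants

Put $\varepsilon_1=\varepsilon/6$. Call a neuron *regular* if its initial direction is $\tau$-regular and $m\|w(0)\|^2\in[\tau,1/\tau]$. We choose the constants in the following order.

First choose $\tau$ so that a neuron is irregular with probability at most $\varepsilon_1/2$, and so that caps of radius $3\tau$ have measure at most $2^{-K-2}\varepsilon_1$. This choice does not depend on $m$.

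Next choose $\nu\le\min\{\tau/3,\nu_0,1/(8K)\}$, and then $\rho_0$, so small that Lemmas A.1, B.1 and C.1 apply and the following bounds hold. They concern the test-time activation of a neuron of group $k$, divided by $\sqrt{K-1}$:

- It always lies in $[0,1+\varepsilon_1]$ on every class.
- If $z_k<-1/K$, it is zero on class $k$.
- If $z_k\ge\zeta-3\nu$, it is at least $1-\varepsilon_1$ on class $k$ and zero on the other classes.

These bounds follow from (8), since $z_k\ge\zeta-3\nu$ implies $\|z-\mu_k/\zeta\|^2\le8\nu$.

Finally fix a finite $\tau$-net of $\mathbb S$. Let $\mathcal E_0$ be the event that, at initialization and in each group:

- at most a fraction $\varepsilon_1$ of the neurons are irregular;
- the fractions that are trapped and that lie in $\Omega$ are within $\varepsilon_1$ of $1/K$ and $\omega_K$, respectively;
- each cap of radius $3\tau$ around a net point contains at most a fraction $2^{-K-1}\varepsilon_1$.

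By Hoeffding's inequality, $\mathbb P(\mathcal E_0)\ge1-\delta/4$ for $m\ge m_0(K,\varepsilon,\delta)$.

The directions within $\tau$ of a line are covered by two of these caps. So on $\mathcal E_0$, at most a fraction $\varepsilon_1$ of a group lies within $\tau$ of any given $2^K$ lines, even if the lines depend on the weights.

### C.3 From Neurons to Logits

When $\eta$ is small, we *track* the regular neurons from time $0$. When $\eta$ is large and the first batch is balanced, we track from time $1$ the regular neurons to which Lemma C.1 applies.

**Lemma C.2.** *Given $U>0$, there are $\eta_-,\eta_+,C>0$, independent of $m$ and $\lambda_e$, such that the following hold for $\eta\notin(\eta_-,\eta_+)$.*

1. *Every tracked neuron starts with $u\ge U$.*
2. *Suppose that $\mathcal E_0$ holds, that the first batch is balanced if $\eta\ge\eta_+$, and that all but $\varepsilon_1m$ tracked neurons are steady up to time $T$. Then (4) holds for $C(\eta+\eta^{-1})\le t\le T$.*

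*Proof.* A regular neuron has $\tau\eta\le\gamma(0)\le2\eta/\tau$. For small $\eta$, it therefore starts with $u\ge U$ and $|\psi|\ge3\nu$.

For large $\eta$, (6) and Lemma C.1 show that a tracked neuron satisfies
$$u(1)\ge qg_0^4\gamma(0)^2,\qquad\Big\|z(1)-\frac G{\|G\|}\Big\|\le\frac2{g_0\gamma(0)},\qquad\frac1{\gamma(1)}\le\frac1{\gamma(0)}+M^2\gamma(0).$$
Since $q\ge1/16$, we get $u(1)\ge U$ and $\psi(z(1))\ge3\nu$ for $\eta$ large enough. This proves (1). In both cases the waiting time in Lemma B.2 is at most $C(\eta+\eta^{-1})$.

For (2), apply Lemma B.2 to the steady tracked neurons. If $\eta\le\eta_-$, then in each group a fraction at least $1/K-3\varepsilon_1$ has $z_k<-1/K$, and a fraction at least $1-1/K-3\varepsilon_1$ has $z_k\ge\zeta-3\nu$.

If $\eta\ge\eta_+$, a fraction at least $1-1/K+\omega_K-2\varepsilon_1$ starts in $\Omega$ or is not trapped. Removing the irregular neurons, those near the lines, and those that are not steady costs at most $3\varepsilon_1$. Hence a fraction at least $1-1/K+\omega_K-5\varepsilon_1$ has $z_k\ge\zeta-3\nu$.

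Averaging the activation bounds of Section C.2 gives (4), with error at most $6\varepsilon_1=\varepsilon$. ∎

## D Proof of Theorem 3.2

### D.1 Drift and Noise of the Minibatch Gradient

**Lemma D.1.** *Take $b$ large enough, and then $N$ large enough. A uniform batch is unbalanced with probability at most $\delta/8$. With probability at least $1-\delta$ over the training set, there are $M\ge1$, $v\in(0,1]$ and $\beta\in(0,\rho]$ such that every neuron, at every width and in every configuration, satisfies*
$$\|G\|\le M,\qquad\operatorname{tr}\operatorname{Cov}G\ge v,\qquad\langle\nabla V(z),\bar G\rangle\ge3\kappa\ \text{ if }z\in D_V.\tag{9}$$
*These bounds remain true if each input is moved by at most $\beta$.*

*Proof.* Hoeffding's inequality for sampling without replacement bounds the probability of an unbalanced batch by $2Ke^{-2b\rho^2}$.

*Boundedness.* Almost surely $\sigma_B>0$ for each of the finitely many batches. For small $\beta$, moving the inputs reduces each $\sigma_B$ by at most a factor of $2$. Lemma A.1 then gives $M$.

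*Drift.* Fix the indices of a batch with $b\ge K+1$, and let $r\le1$. If $\sqrt b\,\sigma_B\le r$, all its points lie within distance $r$ of some affine hyperplane of $H$. On the ball of radius $2$, such hyperplanes can be approximated to accuracy $r$ by a fixed family of $O_K(r^{-(K-1)})$ hyperplanes. Each point lies within $O(r)$ of a fixed hyperplane with probability $O_{K,\rho}(r)$. Using $K+1$ independent points and a union bound,
$$\mathbb P(\sqrt b\,\sigma_B\le r)=O_{K,\rho}(r^2),\qquad\text{so}\qquad\mathbb E\,\sigma_B^{-1}=O_{K,\rho}(\sqrt b).$$
Whether a batch is balanced depends only on its indices. Hence the quantity $\Delta=\mathbb E_B[\sigma_B^{-1}\mathbf 1_{B\text{ unbalanced}}]$ has expectation $O_{K,\rho}(\sqrt b\,e^{-2b\rho^2})$ over the training set, for every $N$.

For large $b$, Markov's inequality gives $4\alpha\Lambda\Delta\le\kappa/2$ with probability at least $1-\delta/2$. Lemmas A.1 and B.1 then give, also for the moved inputs,
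$$\langle\nabla V,\bar G\rangle\ge\tfrac78\cdot4\kappa-4\alpha\Lambda\Delta\ge3\kappa.$$

*Noise.* Choose $\mathbf p\perp\mathbf 1$ in $\mathbb R^b$ with norm $\sqrt b$, with $\mathbf p_i<0$ for $i\ge2$, and with $\mathbf p_2\ne\mathbf p_3$. Then $\mathbf p_1\ge\sqrt{b/2}>1$. The first basis vector of $\mathbb R^b$ is not in the span of $\mathbf 1$ and $\mathbf p$. Let $\mathbf q$ be its component orthogonal to that span, rescaled to norm $\sqrt b$. Then $\mathbf q_1>0$.

Given $z\in\mathbb S$, choose a unit vector $e\perp z$ and apply Fact A.3 to $(\mathbf p,\pm\mathbf q)$. We obtain two batches in the interior of $X_1$. In each, only the first point is active, and $\phi'=1$ there. The values of $\langle\nabla h_B,e\rangle$ at the two active points have opposite signs.

These properties follow from strict inequalities. They therefore hold with a uniform margin when $z$ ranges over a small neighborhood and each point ranges over a small open ball. Finitely many such neighborhoods cover $\mathbb S$. For large $N$, with probability at least $1-\delta/2$, each of the corresponding balls contains at least $b$ training points. For small $\beta$, these points stay in their balls when moved.

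Thus for every $z$ there are two actual batches on which (5) has a single term. The two terms have the same label, and their weights satisfy $c_i\ge e^{-\alpha\sqrt b}/K$. The two values of $\langle G,e\rangle$ therefore have opposite signs and absolute value at least some $g>0$, independent of the width and of the configuration. Hence $\operatorname{tr}\operatorname{Cov}G\ge2g^2/\binom Nb$. ∎

### D.2 Steadiness for an Exponentially Long Time

**Lemma D.2.** *Assume (9), and let $\delta'>0$. There are $U,\lambda_0,c>0$, independent of $m$ and $\eta$, with the following property. If $\lambda_e\le\lambda_0$, a neuron that starts with $u\ge U$ is steady up to time $T=e^{c/\sqrt{\lambda_e}}$ with probability at least $1-\delta'$. This holds for both (1) and (2), conditionally on any starting configuration.*

*Proof.* Let $U$ be a large integer. Put $n=\lfloor1/(8\lambda_e)\rfloor$, and take $\lambda_0$ small enough that $n\ge U$. Then $q^n\ge1/2$. Define
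$$n_t=\min\{\max\{t,U\},n\},\qquad\bar\gamma_t=\sqrt{2/(vn_t)}.$$
The sequence $\bar\gamma_t$ is nonincreasing. We treat SGD first.

*Step 1: the effective learning rate.* For $t<U$, (6) gives $u(t)\ge U/2$. For $t\ge U$, it gives
$$u(t)\ge\sum_{r=t-n_t}^{t-1}\|G(r)\|^2.$$
Each summand lies in $[0,M^2]$ and has conditional mean at least $v$. By the Azuma–Hoeffding inequality, for every $t$,
$$\mathbb P(\gamma(t)>\bar\gamma_t)\le e^{-v^2n_t/(2M^4)}.\tag{10}$$

*Step 2: the fluctuations.* Fix a test function $V$. Put $\tilde\gamma_r=\min\{\gamma(r),\bar\gamma_r\}$ and
$$\xi_r=\tilde\gamma_r\,\langle\nabla V(z(r)),G(r)-\bar G(r)\rangle.$$
Fix an integer $s\ge0$, and let $\vartheta=2\kappa/(\Lambda^2M^2\bar\gamma_s)$. For $r\ge s$, Hoeffding's lemma gives
$$\mathbb E[e^{\pm\vartheta\xi_r}\mid\text{past}]\le e^{\vartheta^2\tilde\gamma_r^2\Lambda^2M^2/2}\le e^{\vartheta\kappa\tilde\gamma_r}.$$
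By the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-\vartheta\nu/3}$,
$$\Big|\sum_{r=s}^{t-1}\xi_r\Big|\le\frac\nu3+\kappa\sum_{r=s}^{t-1}\tilde\gamma_r\qquad\text{for all }t>s.\tag{11}$$

*Step 3: the union bound.* Note that $\vartheta$ is a constant multiple of $\sqrt{n_s}$. Sum the failure probabilities in (10) and (11) over all times up to $T$ and all test functions. For constants $c_1,C_2>0$ independent of $U$ and $\lambda_e$, the total is at most
$$C_2\Big(Ue^{-c_1\sqrt U}+\sum_{j\ge U}e^{-c_1\sqrt j}+(T+1)e^{-c_1\sqrt n}\Big).$$
Take $c=c_1/4$. This bound is below $\delta'$ when $U$ is large and then $\lambda_0$ is small. We also take $U$ large enough that
$$M\bar\gamma_0\le1,\qquad\Lambda M\bar\gamma_0\le\nu,\qquad\Lambda M^2\bar\gamma_0\le\kappa,\qquad6\kappa\bar\gamma_0\le\nu.$$

On the good event, $\tilde\gamma_r=\gamma(r)$ for $r\le T$, and (S1) holds. Since $G\perp z$, the segment from $z$ to $z+\gamma G$ lies in $\{\|w\|\ge1\}$. For $z(r)\in D_V$, Taylor's formula and (9) give
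$$V(z(r+1))-V(z(r))\ge3\kappa\gamma(r)+\xi_r-\Lambda M^2\gamma(r)^2\ge2\kappa\gamma(r)+\xi_r.$$
Summing and using (11) proves (S2).

*Step 4: the diffusion.* We have $e^{-4\lambda_en}\ge1/2$. Equation (7) gives $u(t)\ge u(0)/2$ for $t\le n$, and $u(t)\ge v\min\{t,n\}$ for all $t$. So $\gamma(t)\le\bar\gamma_t$ at all times.

By Itô's formula, the drift of $V(z(t))$ on $D_V$ is at least $3\kappa\gamma-\Lambda M^2\gamma^2/2\ge2\kappa\gamma$. Its martingale part $\Xi$ satisfies $d\langle\Xi\rangle\le\gamma^2\Lambda^2M^2dt$. The exponential supermartingale, with the same $\vartheta$ and the same union bound, gives
$$|\Xi_t-\Xi_s|\le\nu/3+\kappa(\Gamma_t-\Gamma_s)$$
for every integer $s\le T$ and every real $t\ge s$. For real $s$, apply this twice from $\lfloor s\rfloor$ to obtain
$$|\Xi_t-\Xi_s|\le2\nu/3+2\kappa\bar\gamma_0+\kappa(\Gamma_t-\Gamma_s)\le\nu+\kappa(\Gamma_t-\Gamma_s).$$
This proves (S2) for the diffusion. ∎

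### D.3 Conclusion of the Proof

Choose $\rho_0$ and $m_0$ as in Section C.2, and take a training set satisfying Lemma D.1. Apply Lemma D.2 with $\delta'=\delta\varepsilon_1/(4K)$, and then Lemma C.2 with the resulting $U$.

Condition on the history up to the time when tracking starts. The expected number of tracked neurons that are not steady is at most $Km\delta'$. By Markov's inequality, this number exceeds $\varepsilon_1m$ with probability at most $\delta/4$. No independence between neurons is needed.

The event $\mathcal E_0$ fails with probability at most $\delta/4$, and the first batch is unbalanced with probability at most $\delta/8$. Outside these three events, Lemma C.2 gives (4). This proves Theorem 3.2. ∎

For Corollary 3.5, take $\beta$ from Lemma D.1. Given the past, the current features $\Phi_\theta(x_i)$ are fixed and lie within $\beta$ of the inputs. So (5), (6) and (9) hold with these features in place of the inputs. Training and test features stay within $2\rho$ of their class centers, so (8) holds as well. The argument above uses nothing else about the inputs. ∎

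## E Proof of Theorem 3.4

Let $E=N/b$ be the number of batches in an epoch. All batches are now balanced, and Lemma A.1 gives a bound $M\ge1$ on $\|G\|$. Write $Z\in\mathbb S^{Km}$ for the directions of all the neurons.

A *pattern* $P$ assigns to each neuron a nonempty proper subset of the positions in a batch. For a neuron $j$, let $G_j^P(Z,B)$ be the expression (5) when each ReLU is replaced by the identity on its assigned positions and by zero elsewhere. Normalized pre-activations have mean $0$ and variance $1$, so the true active sets form a pattern. The true gradient is therefore one of the finitely many $G_j^P$.

### E.1 Every Epoch Moves Every Neuron

We use the o-minimality of the real field with exponentiation [18], and the following facts about sets definable in it [2, Chapters 3 and 4]: a subset of $\mathbb R^D$ has dimension below $D$ exactly when its interior is empty, and it is then Lebesgue-null. Dimension is additive under products and does not increase under projections. A set whose fibers over a base have dimension at most $r$ has dimension at most $r$ plus that of the base.

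**Lemma E.1.** *For almost every training set:*

1. *For almost every $Z$, all the vectors $G_j^P(Z,B)$ are nonzero.*
2. *There is $g>0$ with the following property. If no direction moves farther than $g$ from its starting point during an epoch, then every neuron has $\|G\|\ge g$ at some step of that epoch.*

*Proof.* Fix $Z$, $j$, $P$ and the labels of a batch. Regard $G_j^P$ as a function of the $D=b(K-1)$ input coordinates. It is analytic on the set of batches with invertible covariance. That set is connected, because its complement is algebraic of codimension $b-K+1\ge2$.

This function is not identically zero. Let $A$ be the set of positions assigned to neuron $j$. Since $A$ is a proper subset, there is $\mathbf q\perp\mathbf 1$ of norm $\sqrt b$ with $s_{y_i}\mathbf q_i>0$ for all $i\in A$. Choose any admissible $\mathbf p$ and $e$ in Fact A.3. The resulting batch satisfies
$$\langle G_j^P,e\rangle=\frac\alpha b\sum_{i\in A}c_is_{y_i}\mathbf q_i>0.$$
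Hence, for each $Z$, the zero set of $G_j^P(Z,\cdot)$ is null and has dimension at most $D-1$. Fubini's theorem proves (1).

For (2), fix a neuron $j$, a class-balanced partition of the indices, and patterns $P_1,\dots,P_E$. The set
$$\big\{(Z,B_1,\dots,B_E):\ G_j^{P_r}(Z,B_r)=0\text{ for all }r\big\}$$
is definable, since its description uses only arithmetic, square roots and exponentials. The batches have disjoint indices, so each fiber over $Z$ is a product and has dimension at most $E(D-1)$. The whole set has dimension at most
$$K(K-2)m+E(D-1)<ED.$$
Its projection to the space of training sets is therefore null.

Discard the finitely many null sets obtained in this way. For any remaining training set, each of the finitely many functions
$$Z\mapsto\max_{r\le E}\|G_j^{P_r}(Z,B_r)\|$$
is continuous and positive on the compact set $\mathbb S^{Km}$. They thus have a common positive lower bound. Uniform continuity of the $G_j^P$ in $Z$ gives (2). ∎

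### E.2 The Steps Stay Small

Fix a training set satisfying Lemma E.1. Choose $U$ so large that $\bar\gamma=\sqrt{2/U}$ satisfies
$$EM\bar\gamma\le g,\qquad M\bar\gamma\le1,\qquad\Lambda M\bar\gamma\le\nu,\qquad\Lambda M^2\bar\gamma\le\kappa.$$
Then choose $\lambda_0$ so that $q^E\ge1/2$ and $q^E(U+2g^2)\ge U$ whenever $\lambda_e\le\lambda_0$.

Suppose that all neurons have $u\ge U$ at the start of an epoch. By (6), they have $u\ge U/2$ throughout it, so no direction moves farther than $EM\bar\gamma\le g$. By Lemma E.1(2) and (6), every neuron ends the epoch with
$$u\ge q^E(U+2g^2)\ge U.$$
By induction, $\gamma\le\bar\gamma$ for all neurons at all later times, whichever epochs are used.

It remains to start the induction. There is a compact interval in $(0,\infty)$ that contains all the initial norms with probability at least $1-\delta/4$. By Lemma E.1(1), there is also $g_1>0$ such that, with probability at least $1-\delta/4$, every neuron has $\|G\|\ge g_1$ on every possible first batch.

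On these events, all neurons have $u(0)\ge U$ if $\eta$ is small enough. If $\eta$ is large enough, they all have $u(1)\ge qg_1^4\gamma(0)^2\ge2U$. They then keep $u\ge U$ until the end of the first epoch.

So in both cases $\gamma\le\bar\gamma$ from the time tracking starts, and (S1) holds. For $z\in D_V$, Lemma B.1 and Taylor's formula give
$$V(z')-V(z)\ge4\kappa\gamma-\Lambda M^2\gamma^2\ge\kappa\gamma.$$
This is (S2), so every tracked neuron is steady for all time. Intersecting with $\mathcal E_0$ and applying Lemma C.2 proves Theorem 3.4. ∎
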